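\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mB}{\bm{B}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}

\title[Trimmed restricted isometry for low-rank tensors]
{On trimmed tensor-structured measurements:\\ a short proof of restricted isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

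\begin{abstract}
In this paper, we give a short, self-contained proof of a theorem of
Suryanarayanan and Rebrova: random face-splitting measurements do not preserve
the norms of all low-rank tensors, but they do once the largest measurements of
each tensor are discarded. We bound a trimmed sum by the elementary symmetric
polynomials of its terms, and control these polynomials on all low-rank tensors
at once by interpolation. No concentration theorem or covering number is used.
The proof requires only fourth moments, and it removes the logarithms of the mode
size and of the accuracy from the number of measurements.
\end{abstract}

\maketitle

\section{Introduction}

A tensor with $d$ modes of size $n$ has $n^d$ entries, so even storing a dense
matrix that compresses it is expensive. Face-splitting matrices, whose rows are
Kronecker products of $d$ vectors in $\R^n$, need only $dn$ numbers per row.
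Their drawback is that they lack the restricted isometry property (RIP) on
low-rank tensors, on which the usual analysis of iterative recovery methods rests
\cite{RSS}.

Suryanarayanan and Rebrova \cite{SR} showed that trimming overcomes this
obstacle. If one deletes, for each tensor, the rows that give its largest
measurements, then the remaining rows nearly preserve its norm. Their proof
applies a deviation theorem for the trimmed mean \cite{Rico} at every point of a
fine net. It also needs a Khintchine inequality for Kronecker products
\cite{Ahle}, covering numbers for each notion of rank \cite{RSS,ZKcover},
concentration of the norms of the rows \cite{Ver}, and a perturbation bound for
order statistics.

We ask the following question: \emph{can the trimmed RIP be deduced directly from
the moments of one measurement and a count of parameters?} We show that it can,
by combining two elementary facts.
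\begin{itemize}
\item \emph{Trimmed sums are controlled by polynomials.} A deterministic
inequality bounds a trimmed sum by the elementary symmetric polynomials of all
the terms. No term appears squared in these polynomials, so for independent
centered terms their second moments involve only variances. This takes the place
of the trimmed mean theorem.
\item \emph{Polynomials are controlled by few points.} By a classical
interpolation argument, a polynomial is bounded on all low-rank tensors of unit
norm in terms of its values at a fixed finite set of points, whose number is
found by counting monomials. This takes the place of the net and of all the
estimates that come with it.
\end{itemize}

\subsection{Paper structure and roadmap}
Section~\ref{sec:prelim} fixes the notation and describes where the ideas come
from. Section~\ref{sec:main} contains all the proofs, and establishes the
following form of \cite[Theorem~1]{SR}.

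\begin{theorem}[Theorem~\ref{thm:main} and Proposition~\ref{prop:fail}, informal
version]\label{thm:informal}
Let $\mA\in\R^{m\times n^d}$ be a normalized face-splitting matrix whose factors
have independent entries with mean zero, variance one, and fourth moments at most
$\mu$, where $\mu\ge3$. Put $p=r^d+dnr$ for HOSVD rank $(r,\dots,r)$, and $p=dnr$
for CP rank $r$. If
\[
k\gtrsim p\ln(2d)+\ln(1/\eta)\qquad\text{and}\qquad m\gtrsim\mu^d\delta^{-2}k,
\]
then, with probability at least $1-\eta$, the squared norm of every tensor of at
most this rank is preserved within a factor $1\pm\delta$ after its $k$ largest
measurements are trimmed. Without trimming, this is impossible for every
realization of $\mA$ unless $m\ge\frac{1-\delta}{1+\delta}n^d$.
\end{theorem}

Corollary~\ref{cor:SR} recovers the formal statement \cite[Theorem~8]{SR}, with
the same trimming levels. Section~\ref{sec:conclusion} closes with two questions.

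\section{Preliminaries and Related Work}\label{sec:prelim}

Matrices and vectors are written in bold, and $[m]=\{1,\dots,m\}$. The notation
$\gtrsim$ hides an absolute constant. We identify a tensor in
$\R^{n\times\dots\times n}$ with its vectorization in $\R^{n^d}$, so that its
Frobenius norm is $\|\cdot\|_2$. Throughout, $n\ge2$ and $d,r\ge1$.

\subsection{Tensor preliminaries}\label{sec:tensors}
\underline{\emph{Tensor rank.}} A rank one tensor is a product
$\vu_1\otimes\dots\otimes\vu_d$ of vectors in $\R^n$. A tensor has \emph{CP rank}
at most $r$, respectively \emph{HOSVD rank} at most $(r,\dots,r)$, if it can be
written as
\begin{equation}\label{eq:ranks}
\sum_{j\in[r]}\vu_{1j}\otimes\dots\otimes\vu_{dj},
\qquad\text{respectively}\qquad
\sum_{j_1,\dots,j_d\in[r]}c_{j_1\dots j_d}\,
\vu_{1j_1}\otimes\dots\otimes\vu_{dj_d},
\end{equation}
with $\vu_{ij}\in\R^n$ and $c_{j_1\dots j_d}\in\R$. We write $\cS^{CP}$ and
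$\cS^{HOSVD}$ for the sets of such tensors of unit norm.

\underline{\emph{Parameter count.}} Let $p,D\ge1$ be integers. We say that a
nonempty set of unit vectors in $\R^N$ has \emph{type $(p,D)$} if it is contained
in the image of a polynomial map $\Psi\colon\R^p\to\R^N$ of degree at most $D$.
By \eqref{eq:ranks},
\begin{equation}\label{eq:types}
\cS^{CP}\text{ has type }(dnr,\,d),\qquad
\cS^{HOSVD}\text{ has type }(r^d+dnr,\,d+1).
\end{equation}
The proof of the trimmed RIP uses nothing else about these sets.

\subsection{RIP and trimming}
A matrix $\mA$ satisfies \emph{$(\delta,\cS)$-RIP}, for a set $\cS$ of unit
vectors, if $\bigl|\|\mA\vx\|_2^2-1\bigr|\le\delta$ for all $\vx\in\cS$. In the
trimmed version of this property, $\mA$ is replaced by the following matrix.

\begin{definition}[Trimmed matrix \cite{SR}]\label{def:trim}
Let $\mA\in\R^{m\times N}$, $\vx\in\R^N$ and $1\le k<m$. The matrix $\mA_k^{\vx}$
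is obtained from $\sqrt{m/(m-k)}\,\mA$ by deleting the $k$ rows for which
$|(\mA\vx)_i|$ is largest, with ties broken arbitrarily.
\end{definition}

\subsection{Trimmed means, symmetric polynomials and norming sets}
For a single random variable of finite variance, sub-Gaussian bounds for the
trimmed mean are proved in \cite{Rico,OOR}. Bounds that are uniform over
directions, or over a class of functions, appear in \cite{Men,ORico,ORes,ORT}. In
particular, for the whole unit sphere, bounds of the order given by
Theorem~\ref{thm:main} are known from the work of Oliveira and Rico \cite{ORico}.
The usual method compares trimming with truncation and then estimates two
empirical processes, one counting the large values and one summing the truncated
values.

The work closest to ours is that of Zhang and Kileel \cite{ZKnorm}, to whom we
owe the idea of using norming sets instead of nets for tensor sketches. They
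prove that the median of several independent sketches preserves norms on a
polynomial image \cite[Theorem~3.2]{ZKnorm}. This is a different estimator from
the one in Definition~\ref{def:trim}. Their norming sets come from the Hilbert
function estimates of Altschuler and Parrilo \cite{AP}. We need only the folklore
lemma on Fekete points \cite[Lemma~4.5]{AP}, whose proof is included in
Lemma~\ref{lem:points}.

Elementary symmetric polynomials were used for tail bounds by Schmidt, Siegel and
Srinivasan \cite{SSS}, and their second moments for centered variables were used
by Gopalan and Yehudayoff \cite{GY}. The step that we have not seen elsewhere is
Lemma~\ref{lem:trim}, which relates them to trimmed sums. Its proof borrows two
devices. As in Tao's proof of \cite[Theorem~1.3]{Tao}, we evaluate a real-rooted
polynomial off the real axis to bound its coefficients from below. As in Catoni's
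mean estimator \cite{Cat}, a quadratic stands in for the exponential function.

\section{Face-splitting sketching with and without trimming}\label{sec:main}

\subsection{Face-splitting measurements}
Let $\mA_1,\dots,\mA_d\in\R^{m\times n}$, and let $\va_{ji}^T$ be the $i$-th row
of $\mA_j$. Their normalized face-splitting product is
\begin{equation}\label{eq:face}
\mA=\frac1{\sqrt m}\,\mA_1\bullet\dots\bullet\mA_d,
\quad\text{with rows }\frac{\va_i^T}{\sqrt m},
\quad\text{where }\va_i=\va_{1i}\otimes\dots\otimes\va_{di}.
\end{equation}
We assume that all the entries of $\mA_1,\dots,\mA_d$ are independent, with mean
zero, variance one, and fourth moment at most $\mu$, where $\mu\ge3$. This covers
the sub-Gaussian entries of \cite{SR}: if $\E\exp(\xi^2/L^2)\le2$, then
$\E\xi^4\le2L^4$, so we can take $\mu=\max\{3,2L^4\}$. The vectors $\va_i$ are
independent, and they satisfy the following standard moment bound (compare
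\cite{Ahle}).

\begin{lemma}\label{lem:moments}
For every $\vx\in\R^{n^d}$, we have $\E\langle\va_i,\vx\rangle^2=\|\vx\|_2^2$ and
$\E\langle\va_i,\vx\rangle^4\le\mu^d\|\vx\|_2^4$.
\end{lemma}

\begin{proof}
The first claim holds because $\E\va_i\va_i^T$ is a Kronecker product of identity
matrices. For the second we use induction on $d$, the case $d=0$ being trivial.
Write $\va_i=\bm\xi\otimes\va'$ with $\bm\xi\in\R^n$. Then
$\langle\va_i,\vx\rangle=\sum_s\xi_sW_s$, where $W_s=\langle\va',\vx_s\rangle$
and $\vx_1,\dots,\vx_n$ are the slices of $\vx$ along the first mode. Only the
terms in which the $\xi_s$ are paired contribute to the fourth moment, so
\[
\E\langle\va_i,\vx\rangle^4
=\sum_s\E\xi_s^4\,\E W_s^4+3\sum_{s\ne t}\E W_s^2W_t^2
\le\mu\Bigl(\sum_s\sqrt{\E W_s^4}\Bigr)^2
\le\mu^d\Bigl(\sum_s\|\vx_s\|_2^2\Bigr)^2,
\]
by the Cauchy--Schwarz inequality and the induction hypothesis.
\end{proof}

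\subsection{Failure of the RIP}
The obstruction is that every row is itself a rank one tensor. This was observed
in \cite{SR}; see also \cite[Lemma~2.1]{CZ} for matrices. Comparing the rows with
the coordinate tensors makes the argument deterministic.

\begin{proposition}\label{prop:fail}
Let $\delta\in(0,1)$, and let every row of $\mB\in\R^{m\times n^d}$ be a
Kronecker product of $d$ vectors in $\R^n$. If $\mB$ satisfies $(\delta,\cS)$-RIP
for $\cS=\cS^{CP}$ or $\cS=\cS^{HOSVD}$, then
$m\ge\frac{1-\delta}{1+\delta}\,n^d$.
\end{proposition}

\begin{proof}
Both sets contain all rank one tensors of unit norm. Hence each row $\vb_i$
satisfies $\|\vb_i\|_2^4\le\|\mB\vb_i\|_2^2\le(1+\delta)\|\vb_i\|_2^2$. The
coordinate vectors $\ve_l$ of $\R^{n^d}$ also have rank one, so
\[
(1-\delta)n^d\le\sum_{l=1}^{n^d}\|\mB\ve_l\|_2^2
=\sum_{i=1}^m\|\vb_i\|_2^2\le(1+\delta)m.\qedhere
\]
\end{proof}

In particular, if $\alpha>0$ and $n^{d\alpha}\ge\frac{1+\delta}{1-\delta}$, then
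no multiple of a face-splitting matrix with $m<n^{d(1-\alpha)}$ rows satisfies
the RIP. Thus the probability that tends to zero in \cite[Proposition~1]{SR} is
equal to zero for all large $n$.

\subsection{Uniform geometry preservation after trimming}
We state the main result for general independent rows. By
Lemma~\ref{lem:moments} and \eqref{eq:types}, it applies to face-splitting
measurements of low-rank tensors with $\kappa=\mu^d$.

\begin{theorem}\label{thm:main}
Let $\va_1,\dots,\va_m$ be independent random vectors in $\R^N$ such that
\[
\E\langle\va_i,\vx\rangle^2=1\quad\text{and}\quad
\E\langle\va_i,\vx\rangle^4\le\kappa\qquad\text{for all unit vectors }\vx,
\]
and let $\mA$ have the rows $\va_i^T/\sqrt m$. Let $\cS\subseteq\R^N$ have type
$(p,D)$, let $\delta\in(0,1)$, and let $k\ge1$ be an integer. If
\begin{equation}\label{eq:m}
m\ge16e^8\kappa\,\delta^{-2}k,
\end{equation}
then, with probability at least $1-2(2D+1)^pe^{-k}$,
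\begin{equation}\label{eq:trimrip}
\sup_{\vx\in\cS}\bigl|\|\mA_k^{\vx}\vx\|_2^2-1\bigr|\le\delta.
\end{equation}
\end{theorem}

The proof uses two deterministic lemmas. For $\vy\in\R^m$, let $T_k(\vy)$ be the
sum of the $m-k$ smallest coordinates of $\vy$, and let
\[
\sigma_j(\vy)=\sum_{I\subseteq[m],\,|I|=j}\ \prod_{i\in I}y_i,
\qquad 0\le j\le m,
\]
be its elementary symmetric polynomials, with $\sigma_0=1$.

\begin{lemma}\label{lem:trim}
If $1\le k<m$ and $y_i\ge-1$ for all $i\in[m]$, then
\[
|T_k(\vy)|\le k\Bigl(\sum_{j=0}^m|\sigma_j(\vy)|\Bigr)^{2/k}.
\]
\end{lemma}

\begin{proof}
Order the coordinates so that $y_1\le\dots\le y_m$, and define $B\ge1$ by
$B^k=\sum_j|\sigma_j(\vy)|$. For every complex $w$ with $|w|\le1$,
\begin{equation}\label{eq:disc}
\prod_{i=1}^m|1+wy_i|=\Bigl|\sum_{j=0}^m\sigma_j(\vy)w^j\Bigr|\le B^k.
\end{equation}
First take $w=\mathrm{i}$. The $i$-th factor is at least $\max\{1,|y_i|\}$, so
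the last $k$ coordinates cannot all exceed $B$. Therefore
$-B\le-1\le y_i\le B$ for all $i\le m-k$.

Next take $w=\pm e^{\mathrm{i}\pi/3}/B$, with the sign of $T_k(\vy)$, and put
$u_i=\pm y_i/B$ with the same sign. Then $|1+wy_i|^2=1+u_i+u_i^2$. This is at
least $e^{u_i}$ when $|u_i|\le1$, which is the case for $i\le m-k$, and it is
always at least $3/4$. Squaring \eqref{eq:disc}, we get
\[
(3/4)^k\exp\bigl(|T_k(\vy)|/B\bigr)\le B^{2k}.
\]
Hence $|T_k(\vy)|\le kB\ln(4B^2/3)\le kB^2$, where the last step uses
$e^B\ge(eB/2)^2\ge4B^2/3$.
\end{proof}

\begin{lemma}[Fekete points]\label{lem:points}
Let $\cS\subseteq\R^N$ have type $(p,D)$, and let $j\ge0$ be an integer. There is
a set $\cF_j$ of at most $(2D+1)^pe^j$ unit vectors such that every polynomial
$f$ on $\R^N$ of degree at most $2j$ satisfies
\[
\sup_{\vx\in\cS}|f(\vx)|\le\sum_{\vz\in\cF_j}|f(\vz)|.
\]
\end{lemma}

\begin{proof}
Let $f_1,\dots,f_h$ be a basis for the restrictions of these polynomials to the
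compact set $\overline{\cS}$. The restriction of $f$ is determined by
$f\circ\Psi$, a polynomial of degree at most $2Dj$ in $p$ variables. Counting
monomials and using the binomial theorem, we get
\[
h\le\binom{p+2Dj}{p}\le\frac{(2D+1)^{p+2Dj}}{(2D)^{2Dj}}\le(2D+1)^pe^j.
\]
Put $\bm v(\vx)=(f_1(\vx),\dots,f_h(\vx))$, and choose
$\cF_j=\{\vz_1,\dots,\vz_h\}\subseteq\overline{\cS}$ to maximize
$|\det(\bm v(\vz_1),\dots,\bm v(\vz_h))|$. The maximum is positive because
$f_1,\dots,f_h$ are linearly independent. For $\vx\in\cS$, Cramer's rule and
maximality give $\bm v(\vx)=\sum_lc_l\bm v(\vz_l)$ with all $|c_l|\le1$. By
linearity $f(\vx)=\sum_lc_lf(\vz_l)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\kappa\ge1$, condition \eqref{eq:m} gives $k\le m/2$. Define
$\vy(\vx)\in\R^m$ by
\[
y_i(\vx)=\lambda\bigl(\langle\va_i,\vx\rangle^2-1\bigr),
\qquad\text{where }\lambda=\frac1{2e}\sqrt{\frac{k}{\kappa m}}\le1.
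\]
Then $y_i(\vx)\ge-1$, and Definition~\ref{def:trim} gives
$T_k(\vy(\vx))=\lambda(m-k)\bigl(\|\mA_k^{\vx}\vx\|_2^2-1\bigr)$. Moreover,
$\sigma_j(\vy(\vx))$ is a polynomial of degree at most $2j$ in $\vx$. So
Lemmas~\ref{lem:trim} and~\ref{lem:points} yield
\begin{equation}\label{eq:Z}
\sup_{\vx\in\cS}\bigl|\|\mA_k^{\vx}\vx\|_2^2-1\bigr|
\le\frac{k\,Z^{2/k}}{\lambda(m-k)}
\le4e\sqrt{\frac{\kappa k}{m}}\,Z^{2/k},
\qquad
Z:=\sum_{j=0}^m\sum_{\vz\in\cF_j}|\sigma_j(\vy(\vz))|.
\end{equation}

The sets $\cF_j$ are not random. For a fixed unit vector $\vz$, the variables
$y_i(\vz)$ are independent and centered, with variances at most
$\lambda^2\kappa$. The products $\prod_{i\in I}y_i(\vz)$ for distinct sets $I$
are therefore orthogonal in $L^2$, and
\[
\E\,\sigma_j(\vy(\vz))^2\le\binom mj(\lambda^2\kappa)^j
\le\frac{k^j}{j!}\,(2e)^{-2j}\le e^k(2e)^{-2j}.
\]
Consequently,
\[
\E Z\le\sum_{j=0}^m(2D+1)^pe^j\cdot e^{k/2}(2e)^{-j}\le2(2D+1)^pe^{k/2}.
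\]
By Markov's inequality, $Z\le e^{3k/2}$ with probability at least
$1-2(2D+1)^pe^{-k}$. On this event the bound in \eqref{eq:Z} is at most
$4e^4\sqrt{\kappa k/m}$, which is at most $\delta$ by \eqref{eq:m}.
\end{proof}

Taking $k\ge p\ln(2D+1)+\ln(2/\eta)$ gives the first part of
Theorem~\ref{thm:informal}. It remains to check that the particular parameters of
\cite{SR} are admissible.

\begin{corollary}[{\cite[Theorem~8]{SR}}]\label{cor:SR}
Let $\mA$ be the random matrix \eqref{eq:face}. Fix any constants $C>0$ and
$C_3\ge1$, and put $K=16e^8(C+6)$. Let $\delta\in(0,1)$ and
$0<\phi\le Cdnr/\ln n$. For $\cS=\cS^{HOSVD}$, set
\[
M=(r^d+dnr)\ln\frac{(d+1)n^{d/2}}{\delta},\qquad
k_0=\ln(8n^\phi)+(r^d+dnr)\ln\frac{9(d+1)n^{d/2}}{\delta},
\]
and for $\cS=\cS^{CP}$, set
\[
M=C_3\,dnr\ln\frac{n^{3d/2}}{\delta},\qquad
k_0=\ln(8n^\phi)+C_3\,dnr\ln\frac{3n^{3d/2}}{\delta}.
\]
Let $k$ be $k_0$ rounded in either direction. If $m\ge K\mu^d\delta^{-2}M$, then
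\eqref{eq:trimrip} holds with probability at least $1-n^{-\phi}$.
\end{corollary}

\begin{proof}
In both cases, the argument $t$ of the logarithm in $M$ is at least $2\sqrt2>e$.
Hence $M\ge dnr\ge2$ and $\ln(9t)\le4\ln t$, so that
$k\le1+\ln8+CM+4M\le(C+6)M$. This gives \eqref{eq:m} with $\kappa=\mu^d$.
Now take $(p,D)$ from \eqref{eq:types}. Since $2d+3\le9(d+1)$ and
$2d+1\le3n^{3d/2}$, we have $k\ge\ln(8n^\phi)+p\ln(2D+1)-1$. The failure
probability in Theorem~\ref{thm:main} is thus at most
$(2e/8)\,n^{-\phi}\le n^{-\phi}$.
\end{proof}

\begin{remark}[Comparison of the bounds]
In place of $\mu^d$, the hypothesis of \cite[Theorem~8]{SR} has
$\max\{C_1^d\delta^{-2},1\}$ for HOSVD rank and $\max\{C_1^d,2\}$ for CP rank,
where $C_1$ depends on the sub-Gaussian norm. With $C_1=\mu$, both are at least
$\mu^d$, so Corollary~\ref{cor:SR} contains that theorem. With the smallest
admissible $k$, Theorem~\ref{thm:informal} needs no factor $\ln(n/\delta)$. For
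HOSVD rank it then matches, up to the factor $\mu^d$, the bound of
\cite[Theorem~2]{RSS} for dense sub-Gaussian matrices. One may also trim a fixed
fraction of the rows, of order $\delta^2\mu^{-d}$.
\end{remark}

\begin{remark}[Dependence on $d$]\label{rem:d}
The factor $C_1^d$ is left implicit in the informal statement
\cite[Theorem~1]{SR}, and some exponential factor is unavoidable. Take random
signs as entries, and let $\vx=\vu^{\otimes d}$ with
$\vu=(1,1,0,\dots,0)/\sqrt2$. Each measurement of $\vx$ is nonzero with
probability $2^{-d}$. So if $m\le2^{d-1}$, then $\mA\vx=0$ with probability at
least $1/2$.
\end{remark}

\section{Conclusions and Future Directions}\label{sec:conclusion}
The trimmed RIP follows from a fourth moment bound and a polynomial
parametrization, and the failure of the untrimmed RIP follows from computing a
Frobenius norm in two ways. Since Theorem~\ref{thm:main} depends on the set only
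through its type, it also applies to tensor trains and other polynomially
parametrized formats.

Two questions are left open. The first is the best base of the exponential in $d$
for a given distribution. For random signs, Remark~\ref{rem:d} and
Lemma~\ref{lem:moments} place it between $2$ and $3$. The second, raised in
\cite{SR}, concerns measurements with dependent rows, such as modewise maps. The
independence of the rows enters our proof only in the estimate of
$\E\,\sigma_j(\vy(\vz))^2$, so this is the one step that would need a
replacement.

\end{document}
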